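# Sharp Step Sizes for the Hessian Riemannian Flow for Multi-Population Wardrop Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large a time step the entropic Hessian Riemannian flow for Wardrop equilibrium can take. We consider acyclic networks with several entrances and free exits, where routes have at most $L$ edges and the costs of routes from a common entrance differ by at most $\Delta$. We prove that the explicit Euler scheme keeps all flows positive for every step below $1/((2^L-1)\Delta)$, whatever the size of the network, and that the constant $2^L-1$ cannot be lowered. Weighting the entropy by explicit integers leaves the equilibria unchanged and replaces this constant by $L(L+1)/2$, which is again exact. Below these thresholds, and for any continuous costs, the scheme cannot converge to a point that is not an equilibrium. For costs with a smooth convex potential, it approaches the equilibrium set if the step also meets the usual Lipschitz restriction. For cocoercive costs, it converges to an exact equilibrium with a smaller fixed step that depends only on $L$, $\Delta$, the demand, and the cocoercivity constant.

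## I. Introduction

Cars and trucks share the same roads but evaluate them differently. A traffic pattern in which every class of vehicles uses only its own cheapest routes is a multi-population Wardrop equilibrium. Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan, and Gomes [1] compute such equilibria with a Hessian Riemannian flow (HRF) [2], [3], generated by the entropy of the edge flows. The method does not enumerate routes, and its trajectories satisfy all constraints without projection.

These guarantees concern a differential equation, whereas the computations in [1] use an explicit integrator. Such an integrator preserves Kirchhoff's law, but it may produce negative traffic. Moreover, the HRF couples all edges through a linear system, so distant costs can force a lightly used road to empty very quickly. This leads to our question:

*Which feature of the network limits the time step of the HRF, and does a fixed admissible step still lead to an equilibrium?*

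In the literature, the Euler scheme for the HRF of an optimization problem is known as first-order affine scaling [4] or the Hessian barrier algorithm [5]. In [5], the admissible step is shown to stay away from zero, with a constant that depends on the constraint matrix, as in the classical bounds on scaled projections [6]. For a network with $n$ edges, such bounds allow steps below $1/(n\Delta)$. The convergence theorem of [5] uses a line search and requires convexity, isolated stationary points, or strict complementarity. These analyses need an objective function, which multi-population games generally lack. A close relative of the HRF, the directed Physarum dynamics, has been discretized for linear programs. There the step depends on the size of the problem and on either the target accuracy [7] or the gap between the two best vertex values [8]. We know of no earlier step bound for the HRF that is independent of the size of the network.

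The main contributions, all for acyclic networks, are the following:

- We determine the exact worst-case threshold for positivity. It is $1/((2^L-1)\Delta)$, where $L$ is the depth of the network and $\Delta$ is the spread of route costs.
- We give a reweighting of the entropy for which the exact threshold is $2/(L(L+1)\Delta)$.
- We prove that, below the threshold, every limit of the scheme is an equilibrium. This needs neither monotonicity nor nondegeneracy.
- For cocoercive costs, which include Lipschitz strongly monotone ones, we prove exact convergence with an explicit fixed step. The step involves neither the number of edges, the starting point, nor an optimality gap.

Section II proves the sharp bounds for one population, and Section III states the multi-population scheme and its threshold. Section IV presents the reweighting and the convergence theorems. Section V gives examples, and Section VI concludes.

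## II. Single-Population Model

The model is that of [1], on an acyclic graph. Products of vectors are taken entrywise.

- The directed acyclic graph $G$ has $n$ edges. Some vertices are exits, and these have no outgoing edges. The Kirchhoff matrix $K$ has one row for each non-exit vertex $v$. The entry $K_{vk}$ is $1$ if edge $k$ leaves $v$, $-1$ if it enters $v$, and $0$ otherwise.
- The inflow is $B\ge0$, and the vertices with $B_v>0$ are the entrances. The admissible set is $\mathcal A=\{j\ge0: Kj=B\}$.
- A *route* is a directed path from an entrance to an exit. As in [1], unusable parts are removed, so every edge and vertex lies on a route. The *depth* of $G$ is the largest number of edges in a route.
- Each $j\in\mathcal A$ is a nonnegative combination of at most $n$ route indicators $\mathbf 1_p$. The weights of the routes starting at $v$ add up to $B_v$.
- For $c\in\mathbb R^n$ and a path $p$, we write $c[p]=\sum_{k\in p}c_k$. The *spread* $\operatorname{osc}(c)$ is the maximum of $c[p]-c[p']$ over routes $p,p'$ with the same entrance.

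At a positive $j\in\mathcal A$ with cost vector $c$, the HRF of [1] is $\dot j=-j\rho$, where

$$\rho=c-K^T\phi,\qquad K(j\rho)=0. \tag{1}$$

We set $\phi=0$ at exits, so that $\rho_k=c_k-\phi_u+\phi_v$ for $k=(u,v)$. We write $\rho=\Pi_jc$. This vector minimizes $\langle j,\rho^2\rangle$ over $c+\operatorname{im}K^T$. An Euler step of length $\eta$ multiplies $j_k$ by $1-\eta\rho_k$, so positivity is decided by the size of $\rho$.

**Definition 1.** A network is *graded* if it has a height function $h$ that vanishes at the exits and drops by exactly one along every edge. For networks of depth at most $L$, we set

$$\Gamma=2^L-1\ \text{ in general},\qquad \Gamma=\tfrac12L(L+1)\ \text{ in the graded case}.$$

**Theorem 1.** *For every positive $j\in\mathcal A$ and every $c\in\mathbb R^n$,*

$$\|\Pi_jc\|_\infty\le\Gamma\operatorname{osc}(c).$$

*Proof.* We use the random walk of the electrical network with conductances $j$ [9]. At a non-exit vertex, the walk picks an incident edge with probability proportional to its flow and crosses it, either forward or backward. It stops at the exits. Since $B\ge0$, each step is forward with probability at least $1/2$.

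Charge $c_k$ for a forward crossing of $k$ and $-c_k$ for a backward crossing. The system $K(j\rho)=0$ consists of the first-step equations for the expected total charge. Hence $\phi_v$ is that expectation for the walk started at $v$.

A *run* is a maximal block of steps in the same direction. Let $N_v$ be the expected number of backward runs, starting from $v$.

*Step 1: reduction to $N_v$.* Let $d^-_v$ and $d^+_v$ be the least and greatest costs of a path from $v$ to an exit. The cost $\bar c=c-K^Td^-$ is nonnegative, and its expected charge is $\phi_v-d_v^-$. Every directed path extends to a route, so its $\bar c$-cost is at most $\operatorname{osc}(c)$. In particular, $d_v^+-d_v^-\le\operatorname{osc}(c)$.

Under $\bar c$, backward steps have nonpositive charge. An initial forward run has charge at most $d^+_v-d^-_v$. Every other forward run follows a backward run and has charge at most $\operatorname{osc}(c)$. This gives the upper bound below, and replacing $c$ by $-c$ gives the lower bound:

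$$d_v^--N_v\operatorname{osc}(c)\le\phi_v\le d_v^++N_v\operatorname{osc}(c).$$

For $k=(u,v)$, we have $c_k+d_v^+-d_u^-\le d_u^+-d_u^-\le\operatorname{osc}(c)$. Using the symmetry $c\mapsto-c$ again, we obtain

$$|\rho_k|\le(1+N_u+N_v)\operatorname{osc}(c). \tag{2}$$

It remains to prove that $N_v\le(\Gamma-1)/2$.

*Step 2: general networks.* From any vertex, the walk exits without a backward step with probability at least $2^{1-L}$. Indeed, if the vertex has an incoming edge, all paths from it have at most $L-1$ edges. Otherwise, the first step is forward and leads to a vertex with an incoming edge.

Apply this at the start, and again after the forward step that ends each backward run. The probability of at least $i$ backward runs is then at most $(1-2^{1-L})^i$. Summing over $i\ge1$ gives $N_v\le2^{L-1}-1$.

*Step 3: graded networks.* The function $h(2L-h)$ is increasing on $[0,L]$ and has second difference $-2$. At height $L$, the step is always forward. Thus this function drops by at least one per step in expectation, and the walk from height $h$ takes at most $h(2L-h)$ steps on average.

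Forward steps outnumber backward steps by $h$, so their expected number is at most $h(2L+1-h)/2$. Exactly one of them reaches an exit. Each of the others is followed by a backward step with probability at most $1/2$. An initial backward run has probability at most $1/2$ and is impossible if $h=L$. Therefore, for $h=h_v\ge1$,

$$N_v\le\frac{h(2L+1-h)}4-\frac12+\frac12\mathbf 1_{h<L}\le\frac{L^2+L-2}{4}.\qquad\blacksquare$$

Both constants are exact. The examples make the walk move almost always toward more heavily used edges, so that it does not retrace its steps.

**Theorem 2.** *Let $L\ge1$ and $\delta>0$. In each of the two classes of Definition 1, there are a network of depth $L$, an inflow $B$, a positive $j\in\mathcal A$, and $c\in\{0,1\}^n$ such that $\operatorname{osc}(c)\le1$ and $(\Pi_jc)_k>\Gamma-\delta$ for some edge $k$.*

*Proof.* For $L=1$, take two parallel edges with costs $1$ and $0$ and put almost all the flow on the second. Let $L\ge2$. Set $h^+=L$ in the general case and $h^+=h+1$ in the graded case. Fix an integer $I\ge2$.

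*Step 1: the network.* We generate vertices $(i,h,\sigma)$, with generation $i$, height $h$, and type $\sigma\in\{\mathsf f,\mathsf b\}$, from the root $o=(0,L,\mathsf b)$. Equal triples are the same vertex. Vertices of height $0$ are exits, and those of height $L$ are entrances. Each generated $w=(i,h,\sigma)$ with $h\ge1$ *owns* the following edges.

- If $i<I$, it owns the edge $w\to(i+1,h-1,\mathsf f)$. If also $h<L$, it owns the edge $(i+1,h^+,\mathsf b)\to w$.
- If $i=I$, it owns a path of $h$ edges from $w$ down to height $0$ and a path of $L-h$ edges from height $L$ down to $w$. All other vertices of these paths are new.

Every edge lowers the height, by exactly one in the graded case, and the depth is $L$. Give cost $1$ to the outgoing edge owned by each $\mathsf b$-vertex of generation less than $I$. All other edges cost $0$.

Let $Z$ consist of the $\mathsf b$-vertices and the new vertices on the paths leading into generation $I$. No edge enters $Z$ from outside, and all edges of cost $1$ leave $Z$. Hence both $c$ and $c'=K^T\mathbf 1_Z-c$ have entries in $\{0,1\}$, and each gives every route a cost of $0$ or $1$.

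*Step 2: the flow.* For a non-exit triple $w$ of generation $i(w)$, form a route $p_w$ through $w$ by following owned outgoing edges forward and owned incoming edges backward. Set

$$j=\sum_wM^{i(w)}\mathbf 1_{p_w},\qquad B=Kj.$$

An edge owned by $w$ lies on $p_w$ and otherwise only on routes of earlier generations. Its flow is therefore $M^{i(w)}(1+O(1/M))$. All other edges at $w$ are owned by generation $i(w)-1$.

*Step 3: the potentials.* As $M\to\infty$, the walk at $w$ chooses uniformly among the incident edges owned by $w$. The limiting chain is absorbing, so the potentials converge to its expected charges.

During the first $I$ steps from $o$, its height moves from $L$ to $L-1$, and from $0<h<L$ to $h-1$ or $h^+$ with equal probabilities. It is charged $1$ for its first step and $1$ for each forward step that ends a backward run. After $I$ steps, it remains on a route of zero cost until it exits.

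Let $\bar N_I$ be the expected number of backward runs that are ended within the first $I$ steps, and let $v=(1,L-1,\mathsf f)$. Then

$$\phi_o\to1+\bar N_I,\qquad \phi_v\to\bar N_I .$$

For the untruncated height process started at $L$, the estimates in Steps 2 and 3 of Theorem 1 are equalities in the respective cases. Thus $\bar N_I\uparrow(\Gamma-1)/2$ as $I\to\infty$.

*Step 4: two copies.* Take a disjoint copy with root $o'$ and cost $c'$. Its potential is $\mathbf 1_Z-\phi$, which tends to $-\bar N_I$ at $o'$. Add an edge $k$ of cost $1$ from $o'$ to the vertex $v$ of the first copy. Since $v\notin Z$, every new route costs $1$. The depth is still $L$, and a graded network remains graded.

Send an additional flow $\epsilon$ along a route through $k$. The matrix $K\operatorname{diag}(j)K^T$ is invertible at $\epsilon=0$, so the potentials are continuous there. Letting $\epsilon\to0$ and then $M\to\infty$ gives $\rho_k\to1+2\bar N_I$. This exceeds $\Gamma-\delta$ for large $I$. $\blacksquare$

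**Remark 1.** In the general case, a forward run and the backward step after it take at most $L$ steps. Thus $I=L2^L+1$ gives $\bar N_I\ge(1-e^{-2})(2^{L-1}-1)$. For $L\ge2$, we get $\rho_k>2^{L-1}$ with $n=O(L^22^L)$ edges. So $\rho_k$ can be of order $n/\log^2n$ at depth $O(\log n)$, where graded networks have $\|\rho\|_\infty=O(\log^2n)$.

## III. Multi-Population Model

We now consider $P$ populations.

- Population $r$ has its own network as in Section II, with admissible set $\mathcal A^r$. The state is $J=(j^1,\dots,j^P)\in\boldsymbol{\mathcal A}=\prod_r\mathcal A^r$.
- Each network has depth at most $L$, at most $n$ edges, and total inflow at most $q$. Hence $j_k^r\le q$ and $\sum_kj^r_k\le qL$. We use the graded value of $\Gamma$ when all the networks are graded.
- The cost $C(J)=(c^1(J),\dots,c^P(J))$ is continuous, and $\Delta=\max_{r,J}\operatorname{osc}(c^r(J))$.

**Definition 2.** A state $J^*\in\boldsymbol{\mathcal A}$ is a *Wardrop equilibrium* if $\langle C(J^*),J-J^*\rangle\ge0$ for all $J\in\boldsymbol{\mathcal A}$.

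Equivalently, each population uses only cheapest routes from each entrance. An equilibrium exists because $\boldsymbol{\mathcal A}$ is compact and convex [1]. From a positive $J(0)\in\boldsymbol{\mathcal A}$, the Euler scheme with step $\eta>0$ is

$$j^r(t+1)=j^r(t)\big(1-\eta\rho^r(t)\big),\qquad \rho^r(t)=\Pi_{j^r(t)}c^r(J(t)). \tag{3}$$

**Corollary 1.** *If $\eta\Gamma\Delta<1$, all iterates of (3) are positive and admissible. For every $L$ and in both classes of networks, the number $1$ cannot be replaced by a larger one, even for one population with a strongly convex quadratic potential.*

*Proof.* The first claim follows from (1) and Theorem 1. For the second, scale the flow in Theorem 2 so that $q=1$, which does not change $\Pi_j$, and use the cost $c+\epsilon j$. Then $\Delta\le1+\epsilon L$, and $\rho_k>\Gamma-\delta$ for small $\epsilon>0$. The step $\eta=1/(\Gamma-\delta)$ makes $j_k(1)$ negative, while $\eta\Gamma\Delta\le(1+\epsilon L)\Gamma/(\Gamma-\delta)$. $\blacksquare$

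The integrator `ode3` used in [1] evaluates its second stage after an Euler step of length $\eta/2$. The same examples therefore limit, up to a factor of two, the steps for which its stages remain admissible.

## IV. Fixed-Step Wardrop Solver

### A. Problem Reformulation

Every network can be made graded without increasing its depth. Let $h_v$ be the largest number of edges on a path from $v$ to an exit. Subdivide each edge $k=(u,v)$ into $\ell_k=h_u-h_v\ge1$ pieces, each of cost $c_k/\ell_k$. Padding of this kind is a known device for equalizing path lengths in online routing [10].

The new vertices need not be stored. Kirchhoff's law makes $j$ and $\rho$ constant along each subdivided edge, so (1) becomes

$$\rho_k=\frac{c_k-\phi_u+\phi_v}{\ell_k},\qquad K(j\rho)=0. \tag{4}$$

This is the HRF of the weighted entropy $\sum_k\ell_kj_k\log j_k$. Its linear system has the same size and sparsity as (1). Route costs, $\Delta$, $q$, and the equilibria are unchanged. By Corollary 1, *the exact threshold for (4) over all acyclic networks of depth $L$ is $2/(L(L+1)\Delta)$.*

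The theorems below apply to (4) with $\Gamma=L(L+1)/2$ and with $nL$ in place of $n$. Their constant $\Lambda$ is unchanged. Indeed, subdivision preserves the pairing of costs with flows, does not increase the Euclidean norm of a cost difference, and does not decrease that of a flow difference. A potential is extended by averaging the flows over the pieces of each edge.

### B. Absence of False Equilibria

In continuous time, a route that remains cheaper than the used ones cannot die out. For (3), this is less clear, since $\prod_{k\in p}(1-\eta\rho_k)$ can be less than one even when $\rho[p]<0$. Persistent oscillations of $\rho$ on nearly empty edges could thus suppress a cheaper route. We exclude this by proving that $\rho$ converges.

For a subspace $W\subset\mathbb R^m$ and $x>0$, let $\Pi_xa$ be the unique $\sigma\in a+W^\perp$ with $x\sigma\in W$. For $W=\ker K$, this agrees with (1). The next estimates are of a kind familiar from affine scaling [6], [11].

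**Lemma 1.** *The maps $\Pi_x$ are bounded uniformly in $x>0$. Moreover, for each $a$ there is $\kappa\in(0,1]$ such that, for all $x>0$, the vector $\sigma=\Pi_xa$ satisfies $\langle x,\sigma^2\rangle\ge\kappa\|x\sigma\|_1$.*

*Proof.* There are finitely many vectors $\chi\in W$ with minimal nonempty support and $\|\chi\|_1=1$. Every $z\in W$ is a nonnegative combination of such vectors whose nonzero entries have the same signs as the corresponding entries of $z$ [12]. For $z=x\sigma$, each $\chi$ in this combination satisfies

$$\langle a,\chi\rangle=\langle\sigma,\chi\rangle=\sum_k|\sigma_k||\chi_k|>0.$$

Every $k$ with $\sigma_k\ne0$ lies in the support of one of them, and $|\sigma_k||\chi_k|\le\|a\|_\infty$. This proves the first claim. For the second, choose $\kappa$ below all positive values of $\langle a,\chi\rangle$. Then $\langle x,\sigma^2\rangle=\langle a,z\rangle\ge\kappa\|z\|_1$. $\blacksquare$

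The following induction removes a dominant coordinate at each stage. An induction in a similar spirit is used for the continuous Physarum dynamics in [13].

**Lemma 2.** *Let $x(t)\in W$ be positive, let $a(t)\to a$, and put $\rho(t)=\Pi_{x(t)}a(t)$. Suppose that $x(t+1)=x(t)(1-\rho(t))$ and $\|\rho(t)\|_\infty\le\theta<1$. Then $\rho(t)$ converges.*

*Proof.* *Step 1: the mean cost converges.* Put

$$\mu(t)=\frac{x(t)}{\|x(t)\|_1},\qquad \alpha_t=\langle a,\mu(t)\rangle,\qquad g_t=1-\langle\rho(t),\mu(t)\rangle.$$

Then $\mu(t+1)=\mu(t)(1-\rho(t))/g_t$ and $1-\theta\le g_t<2$. Since $\mu(t)\in W$, we also have $g_t=1-\alpha_t+o(1)$ and $\Pi_{x(t)}\mathbf 1=\mathbf 1$.

Fix $\lambda<1$, and let $\sigma(t)=\Pi_{x(t)}(a-\lambda\mathbf 1)$ and $Q_t=\langle\mu(t),\sigma(t)^2\rangle$. By Lemma 1, $\rho(t)=\lambda\mathbf 1+\sigma(t)+\epsilon(t)$ with $\epsilon(t)\to0$. For $s\in\{t,t+1\}$, we have $\alpha_s-\lambda=\langle\sigma(t),\mu(s)\rangle$. Hence

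$$g_t(\alpha_{t+1}-\lambda)=(1-\lambda)(\alpha_t-\lambda)-Q_t-\langle\mu(t)\sigma(t),\epsilon(t)\rangle.$$

Lemma 1 gives $\|\mu(t)\sigma(t)\|_1\le Q_t/\kappa$. So, for large $t$,

$$g_t(\alpha_{t+1}-\lambda)\le(1-\lambda)(\alpha_t-\lambda)-\tfrac12Q_t,\qquad \kappa|\alpha_t-\lambda|\le Q_t. \tag{5}$$

Thus, once $\alpha_t<\lambda$ at a large time, it stays below $\lambda$. This holds for every $\lambda<1$, and $\limsup\alpha_t\le\theta$. Therefore the bounded sequence $\alpha_t$ converges.

*Step 2: one coordinate converges.* Now take $\lambda=\lim\alpha_t$, so that $g_t\to1-\lambda>0$. By (5), for large $t$,

$$g_t(\alpha_{t+1}-\alpha_t)\le(1-\lambda-g_t)(\alpha_t-\lambda)-\tfrac12Q_t\le-\tfrac14Q_t.$$

Hence $\alpha_t$ eventually decreases to $\lambda$, with

$$Q_t\le8(\alpha_t-\lambda),\qquad \alpha_{t+1}-\lambda\le(1-\kappa/8)(\alpha_t-\lambda).$$

So there is $\gamma>0$ such that $Q_t\le e^{-2\gamma t}$ for large $t$.

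If $t$ is large and $\mu_k(t)\ge e^{-\gamma t}$, then $|\sigma_k(t)|\le e^{-\gamma t/2}$. Consequently,

$$\frac{\mu_k(t+1)}{\mu_k(t)}=\frac{1-\lambda-\sigma_k(t)-\epsilon_k(t)}{g_t}\ge e^{-\gamma},$$

and the inequality $\mu_k(t)\ge e^{-\gamma t}$ persists. At any large time, it holds for the largest coordinate of $\mu(t)$. For that coordinate $k$, we obtain $\rho_k(t)\to\lambda$.

*Step 3: induction on $m$.* If $m=1$, we are done. Otherwise, choose $y\in W^\perp$ with $y_k=1$, or take $y=0$ if there is no such vector. The sequence

$$\tilde a(t)=a(t)+(\rho_k(t)-a_k(t))\,y$$

converges. Moreover, $\rho(t)-\tilde a(t)$ lies in $W^\perp$ and has zero $k$th entry.

Let a prime denote deletion of coordinate $k$. Then $x'(t)$ and $x'(t)\rho'(t)$ lie in $W'$, and $\rho'(t)-\tilde a'(t)\in(W')^\perp$. The hypotheses therefore hold in $\mathbb R^{m-1}$, and $\rho'(t)$ converges. $\blacksquare$

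**Theorem 3.** *Let $C$ be continuous and $\eta\Gamma\Delta<1$. If $C(J(t))$ converges, then each $\rho^r(t)$ converges and every limit point of $J(t)$ is a Wardrop equilibrium. In particular, (3) cannot converge to a non-equilibrium.*

*Proof.* Fix a population, drop $r$, and write $c(t)\to c$ for its costs. Put $\sigma(t)=\Pi_{j(t)}c$. By Lemma 1, $\rho(t)-\sigma(t)\to0$ and, for large $t$,

$$\langle c,j(t+1)-j(t)\rangle=-\eta\langle j(t)\sigma(t),\rho(t)\rangle\le-\tfrac12\eta\kappa\|j(t)\sigma(t)\|_1.$$

Hence $\langle c,j(t)\rangle$ converges and $j(t)\rho(t)\to0$. It follows that $\langle B,\phi(t)\rangle=\langle c(t)-\rho(t),j(t)\rangle$ converges.

We apply Lemma 2 with

$$W=\{(s,z):Kz=sB\},\qquad x(t)=(1,j(t)),\qquad a(t)=\eta\big(-\langle B,\phi(t)\rangle,\,c(t)\big).$$

By (1), $\Pi_{x(t)}a(t)=(0,\eta\rho(t))$, and Theorem 1 bounds this vector by $\eta\Gamma\Delta<1$. So $\rho(t)$ has a limit $\rho^\infty\in c+\operatorname{im}K^T$.

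If $\rho^\infty_k<0$, then $j_k(t)$ would be unbounded. If $\rho_k^\infty>0$, then $j_k(t)\to0$. Thus every limit point $\bar j$ satisfies $\langle c,j-\bar j\rangle=\langle\rho^\infty,j\rangle\ge0$ for all $j\in\mathcal A$. By continuity, $c$ is this population's cost at every limit point of $J(t)$. $\blacksquare$

**Corollary 2.** *Suppose that $w_rc^r=\nabla_{j^r}\Phi$ on $\boldsymbol{\mathcal A}$, with weights $w_r\ge1$. Let $\Phi$ be convex and $C^1$ on the whole space, with $\nabla\Phi$ $\Lambda$-Lipschitz on $\boldsymbol{\mathcal A}$. If*

$$\eta\Gamma\Delta<1\quad\text{and}\quad\eta q\Lambda<2,$$

*then the distance from $J(t)$ to the set of Wardrop equilibria tends to zero.*

*Proof.* Since $j^r_k\le q$, the descent lemma gives

$$\Phi(J(t+1))\le\Phi(J(t))-\eta\big(1-\tfrac12\eta q\Lambda\big)\sum_r\langle j^r(t),\rho^r(t)^2\rangle.$$

Hence $\Phi(J(t))$ converges, the last sum tends to zero, and $J(t+1)-J(t)\to0$.

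Let $\bar J$ and $\hat J$ be limit points with the same support. Along a subsequence converging to $\bar J$, the vectors $\rho^r(t)$ tend to zero on that support. Thus $\langle\nabla\Phi(\bar J),\hat J-\bar J\rangle=0$. We also have $\Phi(\hat J)=\Phi(\bar J)$. As in [14], $\hat J$ then minimizes the convex function $\Phi-\langle\nabla\Phi(\bar J),\cdot\rangle$ over the whole space, so the two gradients agree.

Therefore $C(J(t))$ has finitely many limit points. Its increments tend to zero, so it converges, and Theorem 3 applies. $\blacksquare$

The first condition is sharp, since $\eta q\Lambda$ is arbitrarily small in the examples of Corollary 1.

### C. Monotone Costs Without a Potential

We now assume that $C$ is *cocoercive* on $\boldsymbol{\mathcal A}$:

$$\langle C(J)-C(J'),J-J'\rangle\ge\Lambda^{-1}\|C(J)-C(J')\|_2^2. \tag{6}$$

A cost that is $\nu$-strongly monotone and $\beta$-Lipschitz satisfies (6) with $\Lambda=\beta^2/\nu$. Let $j_{\min}$ be the least entry of $J(0)$ and $B_{\min}$ the least positive inflow, and put

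$$U_0=L\log\frac q{j_{\min}}+L\log\frac{enq}{B_{\min}}\ \ge1.$$

**Theorem 4.** *Assume (6) and*

$$\eta\le\frac1{6000\,L^6\,\Gamma^2\,(\Delta+q\Lambda)}. \tag{7}$$

*Then $J(t)$ converges to a Wardrop equilibrium from every positive admissible start. For every equilibrium $J^*$, the nonnegative quantities $\mathcal G_t=\langle C(J(t)),J(t)-J^*\rangle$ satisfy*

$$\sum_{t\ge0}\mathcal G_t\le\frac{3000\,Pq\,L^5\,\Gamma^2\,U_0^2}{\eta}. \tag{8}$$

If $C$ is $\nu$-strongly monotone, then $\mathcal G_t\ge\nu\|J(t)-J^*\|_2^2$. So (8) bounds the total squared error, and $n$ enters only through a logarithm.

*Proof.* We follow the Bregman divergence used in [1]. The difficulty is to sum its discretization error, which involves $\rho^2$ on the edges used at equilibrium.

In Steps 1–3, we fix a population and drop $r$. Let $S$ be the support of $j^*$, and let $c^*=c(J^*)$. Let $\bar c=c^*-K^Td^-$ be the corresponding reduced cost from the proof of Theorem 1. Then $\bar c\ge0$, and $\bar c=0$ on $S$. Define

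$$R_t=\max_{k\in S}|\rho_k(t)|,\qquad \varepsilon_t=\operatorname{osc}\big(c(J(t))-c^*\big),\qquad U_T=U_0+\eta\sum_{t<T}(\varepsilon_t+\eta LR_t^2).$$

By Theorem 1, $R_t\le\Gamma\Delta$ and $\eta\|\rho(t)\|_\infty\le1/2$. We use $s\le-\log(1-s)\le s+s^2$ for $|s|\le1/2$.

*Step 1: bounds on the flows.* For a route $p$, let $Y_p(t)=\sum_{k\in p}\log(q/j_k(t))\ge0$. Let $p^*\subset S$ be a route with the same entrance as $p$. Then $\rho(t)[p]-\rho(t)[p^*]\ge\bar c[p]-\varepsilon_t$. So $Y_p-Y_{p^*}$ increases by at least $\eta\bar c[p]-\eta\varepsilon_t-\eta^2LR_t^2$ in step $t$. Since $Y_{p^*}(0)\le L\log(q/j_{\min})$, summation gives

$$Y_p(T)-Y_{p^*}(T)\ge\eta T\bar c[p]-U_T+L\log\frac{nq}{B_{\min}}. \tag{9}$$

Decompose $j(T)$ into at most $n$ routes. Any $k\in S$ lies on a route $p^*\subset S$. Some route $p$ from the same entrance has weight at least $B_{\min}/n$, so $Y_p(T)\le L\log(nq/B_{\min})$. Then (9) yields $Y_{p^*}(T)\le U_T$.

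Likewise, any edge $l$ lies on a route $p$ of weight at least $j_l(T)/n$. For this route, $Y_p(T)\le L\log(nq/j_l(T))$ and $\bar c[p]\ge\bar c_l$. Using (9) with $Y_{p^*}\ge0$, we arrive at

$$j_k(T)\ge qe^{-U_T}\quad(k\in S),\qquad j_l(T)\le qe^{(U_T-\eta T\bar c_l)/L}\quad(\text{all }l). \tag{10}$$

*Step 2: expensive edges have little influence.* For $T\ge1$, put $\theta=3LU_T/(\eta T)$. Let $b$ agree with $\bar c$ where $\bar c>\theta$ and vanish elsewhere. The function $s^2e^{-\eta Ts/L}$ decreases for $s\ge\theta$, and $n\le e^{U_T}$. Hence (10) gives, for $k\in S$,

$$\langle j(T),b^2\rangle\le nq\theta^2e^{-2U_T}\le\theta^2j_k(T).$$

By the minimizing property of $\Pi$, it follows that $|(\Pi_{j(T)}b)_k|\le\theta$.

Now $\rho(T)$ is the image under $\Pi_{j(T)}$ of $(c(J(T))-c^*)+(\bar c-b)+b$, and $\operatorname{osc}(\bar c-b)\le L\theta$. Theorem 1 gives

$$R_T\le\Gamma\varepsilon_T+(\Gamma L+1)\theta\le\Gamma\varepsilon_T+\frac{6\Gamma L^2U_T}{\eta T}. \tag{11}$$

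*Step 3: summation.* Let $\|\cdot\|$ be the Euclidean norm over the times $0,\dots,T_1$. Hardy's inequality [15, Theorem 326] states that the running averages of a nonnegative sequence have at most twice its $\ell^2$ norm. We apply it in (11), together with $R_t^2\le\Gamma\Delta R_t$ and $\sum_{T\ge1}T^{-2}<4$:

$$\|R\|\le\Gamma\Delta+\Gamma\|\varepsilon\|+12\Gamma L^2\big(U_0/\eta+\|\varepsilon\|+\eta L\Gamma\Delta\|R\|\big).$$

By (7), $12\eta L^3\Gamma^2\Delta\le1/2$ and $\Delta\le U_0/\eta$. Therefore,

$$\|R\|\le26\,\Gamma L^2\big(\|\varepsilon\|+U_0/\eta\big). \tag{12}$$

*Step 4: all populations.* With $0\log0=0$, let

$$D_t=\sum_{r,k}\Big(j_k^{*r}\log\frac{j_k^{*r}}{j_k^r(t)}-j_k^{*r}+j_k^r(t)\Big)\ge0.$$

Then $D_0\le PqU_0$. Since $j^{*r}-j^r(t)$ is annihilated by the Kirchhoff matrix, (3) gives

$$D_{t+1}-D_t\le-\eta\mathcal G_t+\eta^2qL\sum_r(R_t^r)^2. \tag{13}$$

By (6) and Definition 2, $\mathcal G_t\ge\Lambda^{-1}\|C(J(t))-C(J^*)\|_2^2$. Two routes differ in at most $2L$ edges, so $\sum_r(\varepsilon^r_t)^2\le2L\Lambda\mathcal G_t$. With $\Sigma=\sum_{t\le T_1}\mathcal G_t$, inequalities (12) and (13) yield

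$$\eta\Sigma\le PqU_0+1352\,PqL^5\Gamma^2U_0^2+\big(2704\,\eta q\Lambda L^6\Gamma^2\big)\,\eta\Sigma.$$

The factor in parentheses is below $1/2$ by (7). Letting $T_1\to\infty$ proves (8).

By (12), the error terms in (13) are summable, so $D_t$ converges for every equilibrium $J^*$. Also $C(J(t))\to C(J^*)$, so any limit point $\bar J$ is an equilibrium by Theorem 3. Take $J^*=\bar J$. Then $D_t\to0$ along a subsequence, and hence along the whole sequence. Thus $J(t)\to\bar J$. $\blacksquare$

## V. Examples

The following scenarios are worked out analytically.

### A. Scenario 1: Equal Weights

The first experiment of [1] uses $c^r_k=j_k^1+j_k^2$. This cost is not strictly monotone, since the populations can exchange routes without changing the total flows. It is the gradient of $\frac12\sum_k(j_k^1+j_k^2)^2$ and satisfies (6) with $\Lambda=2$. Corollary 2 applies for $\eta<\min\{1/(\Gamma\Delta),1/q\}$. Under (7), the flows of the individual populations converge as well.

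### B. Scenario 2: Cars and Trucks

The second experiment uses $c_k^r=\frac12(j_k^1+2j_k^2)+\frac12j_k^r$. With weights $(w_1,w_2)=(1,2)$, it has the strictly convex potential

$$\Phi=\tfrac12\sum_k\big((j_k^1)^2+2j_k^1j_k^2+3(j_k^2)^2\big),$$

and we may take $\Lambda=2+\sqrt2$. By Corollary 2, the scheme converges to the unique equilibrium for $\eta<\min\{1/(\Gamma\Delta),(2-\sqrt2)/q\}$.

### C. Scenario 3: Strict Monotonicity Is Not Enough

Let two populations split unit demands over two parallel edges, as $\frac12\pm u$ and $\frac12\pm v$. Let the cost of the first edge minus that of the second be $v+u^3$ for the first population and $-u+v^3$ for the second. This cost is smooth and strictly monotone, and its equilibrium is $u=v=0$. Scheme (3) reads

$$u^+=u-\eta\big(\tfrac14-u^2\big)(v+u^3),\qquad v^+=v-\eta\big(\tfrac14-v^2\big)(-u+v^3).$$

Its Jacobian at the equilibrium has eigenvalues $1\pm i\eta/4$. The equilibrium is therefore repelling for every $\eta>0$. So (6) cannot be replaced by the strict monotonicity assumed in continuous time in [1].

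## VI. Conclusion

On acyclic networks, the worst-case admissible Euler step of the HRF is determined by the depth and the spread of route costs. It is exactly $1/((2^L-1)\Delta)$ for the entropy of [1] and $2/(L(L+1)\Delta)$ for the weighted entropy in (4). The extremal examples have very uneven flows, so a particular instance may allow longer steps.

Below the threshold, the scheme has no false limits. It approaches the equilibrium set for smooth convex potentials under the usual Lipschitz restriction, and it converges for cocoercive costs under (7). We do not claim that (7) is sharp, and the best step for costs without a potential remains open.
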